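# A Short Proof of the Rate Region for Unbiased Model Aggregation in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, a server must form an unbiased gradient estimate from the compressed messages of several workers. Zhang, Tao, Wang and Xu modeled this task as a Gaussian CEO problem and derived its rate region from the Berger–Tung inner bound and a lemma based on the entropy power inequality. We give a self-contained proof that uses neither. One elementary two-sided bound on mutual information yields the converse. The same bound, with its two sides exchanged, yields achievability from single-user quantizers and lossless binning. We also note that the original definition of a code needs an amendment, since a decoder with finitely many outputs cannot be exactly unbiased. We prove the stated region under both natural amendments: exactly unbiased variable-length codes, and deterministic fixed-length codes with vanishing bias.

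## I. Introduction

Training a large model on many machines requires each worker node to send a high-dimensional gradient to a parameter server in every round. These gradients are usually compressed. Standard convergence guarantees for stochastic gradient descent assume an unbiased estimate of bounded variance, so it is natural to ask which communication rates can deliver such an estimate.

Zhang, Tao, Wang and Xu [1] posed this question as a quadratic Gaussian chief executive officer (CEO) problem [2] with an unbiased constraint. Their main theorem [1, Theorem 2] gives the entire rate region. Without the constraint, the sum rate is due to Oohama [3], and the region to Oohama [4] and to Prabhakaran, Tse and Ramchandran [5].

Existing proofs use separate machinery for the two directions. Achievability comes from the Berger–Tung inner bound [6], which is proved through the Markov lemma, soft covering [7] or Poisson matching [8]. The converse in [1] quotes [5, Lemma 3.1], which rests on the entropy power inequality. Wang, Chen and Wu [9] avoid that inequality, but only for the sum rate. Ekrem and Ulukus [10] reach the whole region by evaluating the outer bound of Wagner and Anantharam [11] with Fisher information and the de Bruijn identity.

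This paper shows that one lemma suffices for both directions. It makes three contributions.

- *Achievability from the converse lemma:* The errors of independent unbiased quantizers are orthogonal. Together with the bounds already needed for the converse, this controls all joint entropies of the quantizer outputs. No multiterminal lossy coding theorem is required. This is the main simplification, and we have not found it in the literature.
- *A direct converse:* We prove the lemma on the messages themselves, using the Gaussian maximum-entropy bound and one integration by parts on the real line. There are no auxiliary random variables, and neither the entropy power inequality nor the de Bruijn identity appears.
- *Unbiasedness of the code:* In [1], unbiasedness is checked for a Gaussian test channel, and no code of the type defined there can inherit it exactly. We amend the definition and verify the constraint for the actual codes.

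Section II sets up the problem. Section III states the theorem and the key lemma, and compares the proof with earlier ones. Section IV concludes, and the appendices contain the complete proofs.

## II. Problem Formulation

This section recalls the model of [1] and then specifies which codes are admissible.

### A. Rate-Distortion Problem

Let $\mathcal K=\{1,\dots,K\}$ index the workers. The global gradient is $X\sim\mathcal N(0,\sigma_X^2I_n)$, and worker $k$ observes
$$Y_k=X+N_k,\qquad N_k\sim\mathcal N(0,\sigma_k^2I_n).$$
The vectors $X,N_1,\dots,N_K$ are independent and all variances are positive.

Worker $k$ sends a message $C_k=\phi_k(Y_k,W_k)$ with countable range and finite entropy. Here $W_k$ is a private seed, uniform on $[0,1)$ and independent of everything else. A deterministic encoder ignores its seed. The server sees no seeds and outputs $\hat X=\psi(C_1,\dots,C_K)$. The messages are conditionally independent given $X$.

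For a random vector $Z$ of length $n$, write $\mathsf P(Z)=\frac1n\mathbb E\|Z\|^2$. Note that $\sqrt{\mathsf P}$ is a norm. The *distortion* of $\hat X$ is $\mathsf P(\hat X-X)$, and its *bias* is $\mathsf P(\mathbb E[\hat X|X]-X)$. The unbiased constraint is
$$\mathbb E[\hat X\mid X=x]=x\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

Logarithms are natural. A set in a subscript denotes a sum for numbers, as in $R_{\mathcal A}=\sum_{k\in\mathcal A}R_k$, and a tuple for random variables, as in $C_{\mathcal A}=(C_k)_{k\in\mathcal A}$.

### B. Unbiased Constraint

In [1], constraint (1) is imposed on deterministic codes with finitely many messages. Then $\hat X$ is bounded, so $\mathbb E[\hat X|X=x]$ is bounded and (1) fails for large $x$. Read literally, the definition gives an empty rate region. The same obstruction is noted for one-bit codes in [12].

One must therefore enlarge the class of codes or let (1) hold asymptotically. We treat both options. For $D>0$ and $R\in\mathbb R_+^K$, we define two regions.

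- *Variable-length codes:* $R\in\mathcal R_{\rm VL}(D)$ if, for every $\epsilon>0$, some code has distortion at most $D$, has $H(C_k)\le n(R_k+\epsilon)$ for all $k$, and satisfies (1) exactly.
- *Fixed-length codes:* $R\in\mathcal R_{\rm FL}(D)$ if, for every $\epsilon>0$, some deterministic code has distortion at most $D$, has at most $e^{n(R_k+\epsilon)}$ messages for each worker $k$, and has bias at most $\epsilon$.

The first definition keeps the constraint of [1], and the second keeps its codes. Both regions are closed. Entropy may be replaced by the expected length of an optimal prefix code, since the two differ by at most one bit and our codes have arbitrarily large block length.

## III. Rate Region Results

We state the theorem first, then the lemma behind both of its directions.

### A. Optimal Rate Region

**Theorem 1** (cf. [1, Theorem 2]). *For every $D>0$,*
$$\mathcal R_{\rm VL}(D)=\mathcal R_{\rm FL}(D)=\bigcup_{r\in\mathcal F(D)}\mathcal R(r),$$
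*where*
$$\mathcal F(D)=\Big\{r\in\mathbb R_+^K:\ \sum_{k\in\mathcal K}\frac{1-e^{-2r_k}}{\sigma_k^2}=\frac1D\Big\},$$
*and $\mathcal R(r)$ is the set of $R$ such that, for all $\mathcal A\subseteq\mathcal K$,*
$$R_{\mathcal A}\ge r_{\mathcal A}+\frac12\log\Big(\frac1{\sigma_X^2}+\frac1D\Big)-\frac12\log\Big(\frac1{\sigma_X^2}+\sum_{k\in\mathcal A^c}\frac{1-e^{-2r_k}}{\sigma_k^2}\Big).$$

*Proof:* Appendix A proves achievability and Appendix B proves the converse. The next subsection explains the idea. ∎

### B. Two-Sided Information Bound

For $r\in\mathbb R_+^K$, put
$$z_k=\frac{1-e^{-2r_k}}{\sigma_k^2},\qquad g(z)=\frac12\log(1+\sigma_X^2z).$$
The conditions of Theorem 1 become $z_{\mathcal K}=1/D$ and
$$R_{\mathcal A}\ge r_{\mathcal A}+g(1/D)-g(z_{\mathcal A^c})\quad\text{for all }\mathcal A\subseteq\mathcal K.\tag{2}$$
Conditional independence gives $H(C_{\mathcal B})=I(X;C_{\mathcal B})+\sum_{k\in\mathcal B}H(C_k|X)$ for every $\mathcal B$. Subtracting the case $\mathcal B=\mathcal A^c$ from the case $\mathcal B=\mathcal K$ gives an identity of the same shape as (2):
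$$H(C_{\mathcal A}|C_{\mathcal A^c})=\sum_{k\in\mathcal A}H(C_k|X)+I(X;C_{\mathcal K})-I(X;C_{\mathcal A^c}).\tag{3}$$

**Lemma 1.** *Fix $\mathcal B\subseteq\mathcal K$, $z>0$ and $r\in\mathbb R_+^K$. The following hold along any sequence of encoders, with arbitrary block lengths.*

*(a) If some function of $C_{\mathcal B}$ has bias $o(1)$ and distortion at most $1/z+o(1)$, then*
$$\tfrac1nI(X;C_{\mathcal B})\ge g(z)-o(1).$$

*(b) If $\frac1nH(C_k|X)\le r_k+o(1)$ for all $k\in\mathcal B$, then*
$$\tfrac1nI(X;C_{\mathcal B})\le g(z_{\mathcal B})+o(1).$$

*Proof:* See Appendix C. ∎

For the converse, we bound (3) from below by applying (a) to $\mathcal K$ and (b) to $\mathcal A^c$. For achievability, we bound (3) from above by applying (b) to $\mathcal K$ and (a) to $\mathcal A^c$. This suffices because the left side of (3) is the rate needed to convey the quantizer outputs losslessly.

**Remark 1.** The argument also proves the classical theorem of [4], [5]. Given $0<d<\sigma_X^2$, define $D$ by $1/d=1/\sigma_X^2+1/D$. Our converse uses the decoder only through the bound $\frac1nI(X;C_{\mathcal K})\ge g(1/D)-o(1)$. By (8) below, this holds for any estimator of distortion $d$. In the other direction, scaling our estimator as in the proof of Lemma 1(a) gives distortion at most $d+o(1)$.

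### C. Comparison with Existing Proofs

| Step | Existing proofs | This paper |
|---|---|---|
| Upper bound on $I(X;C_{\mathcal B})$ | Entropy power inequality [3]–[5], or a single-letter outer bound and the de Bruijn identity [10] | Orthogonality and a one-dimensional integration by parts |
| Joint behavior of the quantizers | Berger–Tung bound for Gaussian sources | Lemma 1 again |
| Reduction to $z_{\mathcal K}=1/D$ | Asserted in [1], quoted in [10] | One paragraph in Appendix B |
| Unbiasedness | Test channel only [1] | Verified for the code |

Several ingredients are known, although we prove each one.

Identity (3) follows the usual CEO decomposition [3], [5]. The two parts of Lemma 1 are versions of the two converse lemmas used in [1], the second being [5, Lemma 3.1]. Part (a) is proved by the classical Wiener rescaling, as in [1]; see also [13]. The idea of using Fisher information for part (b) is from [10], and scores of quantized samples are used similarly in [14], [15]. Inequality (11) is Stam's [16], and its use to bound mutual information is Efroimovich's [17]. We prove it by the transport method of [18].

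The quantizer combines the convex-hull rounding of Gandikota, Kane, Maity and Mazumdar [19] with a random sphere covering [20]. Quantization followed by Slepian–Wolf coding [21] is a standard architecture; see, for example, [22]. The binning argument is Cover's [23], and the final bias correction is inverse-probability weighting [24].

## IV. Conclusion

The rate region for unbiased model aggregation follows from one entropy identity and one two-sided information bound. Unbiasedness helps the proof: it makes the workers' errors orthogonal, which lets the converse lemma take the place of the Berger–Tung bound. The region is the same for exactly unbiased variable-length codes and for asymptotically unbiased fixed-length codes, and neither needs shared randomness.

## Appendix A: Achievability of Theorem 1

We use the following single-user quantizer, which is constructed in Appendix D.

**Lemma 2.** *Fix $s,v>0$ and let $Y\sim\mathcal N(0,sI_n)$. For large $n$ there is a randomized map $Y\mapsto U$ into a countable subset of $\mathbb R^n$ such that $\mathbb E[U|Y=y]=y$ for every $y$, $\|U\|\le\sqrt{1+v/s}\,\|Y\|+1$, and, as $n\to\infty$,*
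$$\mathsf P(U-Y)\le v+o(1),\qquad \tfrac1nH(U)\le\tfrac12\log(1+s/v)+o(1).$$

Let $r\in\mathcal F(D)$ and $R\in\mathcal R(r)$. Increase every $R_k$ by an arbitrarily small amount, and then every $r_k$ by a sufficiently small amount. Since both regions are closed, it is enough to achieve $R$ when all $r_k>0$ and
$$z_{\mathcal K}>1/D,\qquad R_{\mathcal A}>r_{\mathcal A}+g(z_{\mathcal K})-g(z_{\mathcal A^c})\quad\text{for all }\mathcal A\ne\emptyset.\tag{4}$$

*1) Quantization.* Worker $k$ applies Lemma 2 to $Y_k$ with
$$s=\sigma_X^2+\sigma_k^2,\qquad v=1/z_k-\sigma_k^2=e^{-2r_k}/z_k.$$
Call the output $U_k$. We have $\mathbb E[U_k|X,Y_k]=Y_k$ and $1+s/v=e^{2r_k}(1+\sigma_X^2z_k)$. Hence $U_k$ satisfies (1), and
$$\mathsf P(U_k-X)\le 1/z_k+o(1),\qquad \tfrac1nH(U_k)\le r_k+g(z_k)+o(1).\tag{5}$$

*2) Joint entropies.* Given $X$, the errors $U_k-X$ are independent with mean zero. For nonempty $\mathcal B$, the average $\sum_{k\in\mathcal B}z_kU_k/z_{\mathcal B}$ therefore satisfies (1) and has distortion at most $1/z_{\mathcal B}+o(1)$. Lemma 1(a) gives
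$$\tfrac1nI(X;U_{\mathcal B})\ge g(z_{\mathcal B})-o(1),\tag{6}$$
and this is trivial for $\mathcal B=\emptyset$.

Subtracting the case $\mathcal B=\{k\}$ from the entropy bound in (5) gives $\frac1nH(U_k|X)\le r_k+o(1)$. Lemma 1(b) then gives $\frac1nI(X;U_{\mathcal K})\le g(z_{\mathcal K})+o(1)$. Inserting these two bounds and (6) into (3), we get
$$\tfrac1nH(U_{\mathcal A}|U_{\mathcal A^c})\le r_{\mathcal A}+g(z_{\mathcal K})-g(z_{\mathcal A^c})+o(1).$$
Let $\bar U=\sum_kz_kU_k/z_{\mathcal K}$. By (4), we can now fix $n$ and $\delta>0$ such that
$$\mathsf P(\bar U-X)<D,\qquad H(U_{\mathcal A}|U_{\mathcal A^c})<nR_{\mathcal A}-\delta\quad\text{for all }\mathcal A\ne\emptyset.$$

*3) Binning.* Run these quantizers independently on $m$ blocks, and use bold letters for the concatenated vectors of length $mn$. Assign each possible value of $\mathbf U_k$ independently and uniformly to one of $\lceil e^{mnR_k}\rceil$ bins. Worker $k$ sends its bin index.

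Let $\mathcal T$ consist of the tuples $\mathbf u_{\mathcal K}$ of positive probability that satisfy
$$\Pr(\mathbf u_{\mathcal A}|\mathbf u_{\mathcal A^c})\ge e^{-m(nR_{\mathcal A}-\delta)}\quad\text{for all }\mathcal A\ne\emptyset.$$
The server decodes to the unique member of $\mathcal T$ that matches all bin indices. If there is no unique match, it decodes to zero.

By the law of large numbers, the true tuple lies in $\mathcal T$ with probability tending to one as $m\to\infty$. At most $e^{m(nR_{\mathcal A}-\delta)}$ members of $\mathcal T$ differ from it at exactly the workers in $\mathcal A$. Each matches the bins with probability at most $e^{-mnR_{\mathcal A}}$. A false match thus has probability at most $2^Ke^{-m\delta}$, so we can fix bin assignments with error probability $\eta_m\to0$.

The server forms the weighted average of the decoded tuple and clips each coordinate to $[-b,b]$. Call the result $\tilde{\mathbf X}$. By the triangle inequality,
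$$\sqrt{\mathsf P(\tilde{\mathbf X}-\bar{\mathbf U})}\le2b\sqrt{\eta_m}+\sqrt{\mathsf P(\operatorname{clip}_b\bar U-\bar U)}.$$
The last term does not depend on $m$ and vanishes as $b\to\infty$. Letting $b$ grow slowly with $m$ gives
$$\mathsf P(\tilde{\mathbf X}-\bar{\mathbf U})\to0.\tag{7}$$
Hence the distortion of $\tilde{\mathbf X}$ tends to $\mathsf P(\bar U-X)<D$. Its bias tends to zero by Jensen's inequality, because $\bar{\mathbf U}$ is unbiased. It remains to meet each definition of Section II-B for a given $\epsilon>0$.

*4) Variable-length codes.* Fix $p\in(0,1)$ with $pH(U_k)<n\epsilon$ for all $k$. Each worker independently, with probability $p$, appends $\mathbf U_k$ itself to its bin index. The message has entropy at most
$$\log\lceil e^{mnR_k}\rceil+\log2+pmH(U_k),$$
which is below $mn(R_k+\epsilon)$ for large $m$.

Let $\xi$ be the indicator that all workers append. When $\xi=1$ the server knows $\bar{\mathbf U}$, so it can always output
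$$\hat{\mathbf X}=\tilde{\mathbf X}+p^{-K}\xi\,(\bar{\mathbf U}-\tilde{\mathbf X}).$$
Then $\hat{\mathbf X}-\bar{\mathbf U}=(p^{-K}\xi-1)(\bar{\mathbf U}-\tilde{\mathbf X})$. The first factor has mean zero and is independent of $(\mathbf X,\mathbf U_{\mathcal K})$. The second is integrable given any value of $\mathbf X$, by the norm bound in Lemma 2. Thus $\hat{\mathbf X}$ inherits (1) exactly from $\bar{\mathbf U}$.

Moreover, $\mathsf P(\hat{\mathbf X}-\bar{\mathbf U})=(p^{-K}-1)\mathsf P(\bar{\mathbf U}-\tilde{\mathbf X})\to0$ by (7). The distortion is therefore below $D$ for large $m$, and $R\in\mathcal R_{\rm VL}(D)$.

*5) Fixed-length codes.* The code of step 3 already has fixed length, so we only have to remove its seeds. Add one source sample $X(0)$, observed as $Y_k(0)$, and let the server estimate it by zero. This increases distortion and bias by at most $\sigma_X^2/(mn+1)$. Fix $m$ so large that the rates are below $R_k+\epsilon$, the distortion is below $D$ and the bias is below $\epsilon$.

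Now replace $W_k$ by the fractional part of $\lambda Y_k(0)$. Given $X(0)$, $\mathbf X$ and $\mathbf Y_{\mathcal K}$, the new seeds are independent, with densities
$$w\mapsto\frac1\lambda\sum_{j\in\mathbb Z}\gamma_k\Big(\frac{w+j}\lambda-X(0)\Big),$$
where $\gamma_k$ is the $\mathcal N(0,\sigma_k^2)$ density. This Riemann sum differs from $1$ by at most $\lambda^{-1}\int|\gamma_k'|$, uniformly in $w$ and $X(0)$. The decoder has finite range, so distortion and bias converge to their previous values as $\lambda\to\infty$. A large $\lambda$ gives the required deterministic code, and $R\in\mathcal R_{\rm FL}(D)$. ∎

## Appendix B: Converse of Theorem 1

Let $R$ belong to either region, and take a sequence of codes with $\epsilon\to0$. In both cases $\frac1nH(C_k)\le R_k+o(1)$, the distortion is at most $D$, and the bias is $o(1)$. Along a subsequence, $\frac1nH(C_k|X)\to r_k\in[0,R_k]$ for every $k$.

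The left side of (3) is at most $n(R_{\mathcal A}+o(1))$. On the right side, apply Lemma 1(a) to $\mathcal K$ with $z=1/D$, and Lemma 1(b) to $\mathcal A^c$. In the limit we obtain (2). Its case $\mathcal A=\emptyset$ says that $z_{\mathcal K}\ge1/D$.

To obtain equality, choose $r$ to minimize $z_{\mathcal K}$ over the nonempty compact set of points in $\prod_k[0,R_k]$ that satisfy (2). Let
$$\Delta(\mathcal A)=R_{\mathcal A}-r_{\mathcal A}+g(z_{\mathcal A^c})-g(1/D)\ge0,$$
and call $\mathcal A$ *tight* if $\Delta(\mathcal A)=0$. Concavity of $g$ gives $\Delta(\mathcal A\cap\mathcal B)+\Delta(\mathcal A\cup\mathcal B)\le\Delta(\mathcal A)+\Delta(\mathcal B)$, so intersections of tight sets are tight. Let $\mathcal A_0$ be the intersection of all tight sets, with $\mathcal A_0=\mathcal K$ if there are none.

If $r_k>0$ for some $k\in\mathcal A_0$, then lowering $r_k$ slightly increases $\Delta$ on the tight sets and keeps it positive on the others. This contradicts minimality. Hence $r$ vanishes on $\mathcal A_0$, and $z_{\mathcal A_0^c}=z_{\mathcal K}>0$. In particular $\mathcal A_0\ne\mathcal K$, so $\mathcal A_0$ is tight:
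$$0=R_{\mathcal A_0}+g(z_{\mathcal K})-g(1/D).$$
This forces $z_{\mathcal K}\le1/D$. Therefore $r\in\mathcal F(D)$ and $R\in\mathcal R(r)$. ∎

## Appendix C: Proof of Lemma 1

Let $Z\sim\mathcal N(0,\sigma^2I_n)$, and let $\hat Z$ be a function of a random variable $V$. The Gaussian maximum-entropy bound gives
$$I(Z;V)\ge h(Z)-h(Z-\hat Z)\ge\frac n2\log\frac{\sigma^2}{\mathsf P(Z-\hat Z)}.\tag{8}$$

*Part (a).* Let $\hat X$ be the given estimator. By Cauchy–Schwarz,
$$\tfrac1n\mathbb E\langle X,\hat X-X\rangle=\tfrac1n\mathbb E\langle X,\mathbb E[\hat X|X]-X\rangle=o(1).$$
With $a=\sigma_X^2z/(1+\sigma_X^2z)$, it follows that
$$\mathsf P(X-a\hat X)\le(1-a)^2\sigma_X^2+\frac{a^2}z+o(1)=\frac{\sigma_X^2}{1+\sigma_X^2z}+o(1).$$
Now apply (8) with $Z=X$, $V=C_{\mathcal B}$ and $\hat Z=a\hat X$.

*Part (b).* Define $S_k=\sigma_k^{-2}\mathbb E[N_k|X,C_k]$. By the orthogonality property of conditional expectation, $\mathsf P(N_k-\sigma_k^2S_k)=\sigma_k^2-\sigma_k^4\mathsf P(S_k)$. Since $N_k$ is independent of $X$, (8) gives
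$$H(C_k|X)\ge I(N_k;C_k|X)=I(N_k;X,C_k)\ge-\frac n2\log\big(1-\sigma_k^2\mathsf P(S_k)\big).$$
Consequently, for $k\in\mathcal B$,
$$\mathsf P(S_k)\le z_k+o(1).\tag{9}$$

Discard messages of probability zero. The likelihood $p_k(c|x)=\Pr(C_k=c|X=x)$ is the convolution of $y\mapsto\Pr(C_k=c|Y_k=y)$ with the density of $N_k$. It is therefore positive and smooth. Differentiating the Gaussian density under the integral gives
$$\nabla_x\log p_k(c|x)=\sigma_k^{-2}\,\mathbb E[N_k|X=x,C_k=c].$$
The density of $X$ given $C_{\mathcal B}$ is proportional to $e^{-\|x\|^2/(2\sigma_X^2)}\prod_{k\in\mathcal B}p_k(C_k|x)$. The gradient of its logarithm at $X$ is thus
$$S=-X/\sigma_X^2+\sum_{k\in\mathcal B}S_k.$$
Given $X$, the vectors $S_k$ are independent with mean zero. All terms of $S$ are therefore orthogonal, and (9) gives
$$\mathsf P(S)\le1/\sigma_X^2+z_{\mathcal B}+o(1).\tag{10}$$

It remains to pass from $\mathsf P(S)$ to entropy. Fix a coordinate $i$, and let $f$ be the conditional density of $X(i)$ given $C_{\mathcal B}$ and all other coordinates of $X$. It is positive, smooth and bounded by a multiple of a Gaussian density, so $h(f)$ is finite. The quantity $J_i=\int (f')^2/f$ is the conditional mean of $S(i)^2$, so it is finite almost surely.

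Let $F$ and $\Phi$ be the distribution functions of $f$ and $\mathcal N(0,1)$, and put $T=\Phi^{-1}\circ F$. Then $f=(2\pi)^{-1/2}e^{-T^2/2}\,T'$ and $\int T^2f=1$. Jensen's inequality, integration by parts and Cauchy–Schwarz give, in that order,
$$\tfrac12\log(2\pi e)-h(f)=\int f\log T'\le\log\int fT'=\log\int(-f'T)\le\tfrac12\log J_i.\tag{11}$$
The integration by parts is valid because $fT'\ge0$, $f'T$ is integrable, and the integrable function $fT$ tends to zero along some sequences going to $+\infty$ and to $-\infty$.

The chain rule and the fact that conditioning reduces entropy, followed by (11) and Jensen's inequality, yield
$$h(X|C_{\mathcal B})\ge\sum_{i=1}^nh\big(X(i)\,\big|\,(X(j))_{j\ne i},C_{\mathcal B}\big)\ge\sum_{i=1}^n\frac12\,\mathbb E\log\frac{2\pi e}{J_i}\ge\frac n2\log\frac{2\pi e}{\mathsf P(S)}.$$
Hence $\frac1nI(X;C_{\mathcal B})\le\frac12\log(\sigma_X^2\mathsf P(S))$. By (10), this is at most $g(z_{\mathcal B})+o(1)$. ∎

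## Appendix D: Proof of Lemma 2

Put $t=\sqrt{s/(s+v)}$, and take $n\ge3$ with $t+2/n<1$. We first find a small set $\mathcal V$ of unit vectors whose convex hull contains the ball of radius $t$ about the origin.

The inner product of a uniform unit vector with a fixed unit vector has density $c_n(1-u^2)^{(n-3)/2}$ on $[-1,1]$, where normalization forces $c_n\ge1/2$. Integrating over $[t+1/n,\,t+2/n]$ shows that the inner product is at least $t+1/n$ with probability at least
$$q=\frac1{2n}\big(1-(t+2/n)^2\big)^{n/2}.$$

By volume comparison, the unit sphere has a $1/n$-net with at most $(2n+1)^n$ points. Draw $\lceil n^2/q\rceil$ independent uniform unit vectors. The probability that some net point has inner product below $t+1/n$ with all of them is at most $(2n+1)^ne^{-n^2}<1$. Fix an outcome $\mathcal V$ for which this does not happen.

Then $\max_{u\in\mathcal V}\langle u,\theta\rangle\ge t$ for every unit vector $\theta$. By the separating hyperplane theorem, the convex hull of $\mathcal V$ contains the ball of radius $t$. Also,
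$$\tfrac1n\log|\mathcal V|\le-\tfrac12\log(1-t^2)+o(1)=\tfrac12\log(1+s/v)+o(1).$$

Given $y$, let $G=\lceil\|y\|/t\rceil$. Write $y$ as a convex combination of the points $Gu$, $u\in\mathcal V$, taking the weight vector of least Euclidean norm so that the choice is measurable. Draw $U$ from these points with these weights.

Then $\mathbb E[U|Y=y]=y$ and $\|U\|=G\le\|y\|/t+1$. It follows that
$$\mathbb E\|U-Y\|^2=\mathbb EG^2-ns\le\big(\sqrt{n(s+v)}+1\big)^2-ns=nv+O(\sqrt n).$$
Finally, the geometric law maximizes entropy on the nonnegative integers for a given mean, so $H(G)\le1+\log(1+\mathbb EG)=O(\log n)$. The bound $H(U)\le H(G)+\log|\mathcal V|$ finishes the proof. ∎
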